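# Objective-Wise Verification in Cooperative Multi-Objective Bandits: A Certification Modulus and a Sharp Corruption Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cooperative bandits with $K$ arms, $d$ objectives and $H$ pulls in total, whose feedback is corrupted by an adversary with an unknown budget $\Gamma$. In the existing model, a verification cleans an entire reward vector. We ask whether all $d$ objectives need to be checked, and give the team $\nu$ checks of single objectives. For every monotone $L$-Lipschitz scalarization and every $A>2L$, we determine how the best regret guarantee of the form $B+A\Gamma$ depends on $\nu$, up to a polylogarithmic factor in $\nu$. The answer is an explicit certification modulus of the scalarization. For quasi-concave scalarizations the number of checks needed does not grow with $d$, and one check per pull on average gives regret $\widetilde O(L\sqrt{KH})+3L\Gamma$ after a start-up cost. The threshold $2L$ is sharp. Under the Chebyshev scalarization, every coefficient $A<2$ requires about $d$ times as many checks as any fixed $A>2$. Between these two budgets the minimax regret is $(2+o(1))\Gamma$, even if $\Gamma$ is known.

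## I. Introduction

Stochastic bandit algorithms can tolerate an unknown amount of corruption at an additive cost, provided that the adversary acts before it sees the chosen arm [2], [3]. An adversary that sees the arm can cheaply hide the best arm from a low-regret learner [4], [5]. Rangi et al. [6] proposed verifying a limited number of scalar rewards as a defense. Shi [1] brought verification to teams of agents with vector rewards, where arms are ranked by a monotone Lipschitz scalarization $\phi$ of their means. The additive corruption bound in [1] uses confidence radii that contain the corruption level of each arm. The verification result in [1] uses order $K\Delta_{\min}^{-2}$ verified vectors, up to a logarithm.

A verified vector consists of $d$ trusted measurements. When the objectives are the service levels of many users, or the scores on many criteria, each measurement has its own cost. One would like to check only the objectives that matter. However, these depend on the unknown means, and the only inexpensive information about the means is under the adversary's control. This raises three questions.

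1. *Complexity:* which property of $\phi$ determines the number of checks needed?
2. *Dimension:* when is this number independent of $d$?
3. *Price:* how much robustness is lost by leaving most objectives unchecked?

We answer them as follows.

- **A characterization for every scalarization.** One modulus of $\phi$ governs both an upper bound and a lower bound (Theorems 1 and 2). The protocol receives no information about the corruption.
- **Dimension-free verification.** For every quasi-concave $\phi$, order $K\Delta_{\min}^{-2}$ scalar checks, up to logarithms, give logarithmic regret plus $O(\Gamma)$ (Corollary 1). This saves a factor of nearly $d$ over the budget in [1].
- **A sharp threshold.** For the Chebyshev scalarization, the saving is available with every corruption coefficient above $2$ and with none below $2$. We also find the minimax regret for known $\Gamma$, up to logarithms (Theorem 3 and Corollary 2).

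The closest work on sampling single coordinates concerns pure exploration without corruption [7]–[9]. Our modulus is a one-sided form of the allocation program in the lower bound of Huang et al. [8], with an added term for the adversary's cost. Kaufmann et al. [9] showed that, as the error probability vanishes, a low minimum can be certified by sampling essentially one coordinate. In our setting, corrupted feedback must locate that coordinate within a finite horizon. The modulus is also an analogue of fractional certificate complexity [10], [11], and corrupted feedback plays the role of the untrusted proof in proofs of proximity [12]. A fractional hitting number appears in a different verification model, without an adversary, in [13]. Our probe lengths follow Levin's work-investment idea [14], and our lower bounds build on the masking attacks of [4]–[6].

## II. Problem Formulation

*Notation:* We write $\preceq$ for the coordinate-wise order, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the $\ell_\infty$ norm. For a probability vector $p$ on $[d]$, let $\|h\|_p=(\sum_i p_ih_i^2)^{1/2}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dKH\nu)$.

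### A. Agents, Arms and Scalarization

There are $N$ agents, $T$ rounds and $K\ge2$ arms. Each agent pulls one arm per round, so there are $H=NT$ pulls, which we order by round and then by agent. A pull of arm $k$ draws an independent reward $R\in[0,1]^d$ from a fixed law with mean
$$\mu_k\in\mathcal X\triangleq[1/4,3/4]^d .$$
The coordinates of $R$ may be dependent. The margin around $\mathcal X$ leaves room for noise in the lower bounds. Lemmas 1 and 2 and Theorem 1 also hold, with the same proofs, for $\mathcal X=[0,1]^d$.

The known scalarization $\phi:[0,1]^d\to\mathbb R$ is nondecreasing and $L$-Lipschitz in $\|\cdot\|$. Let $\theta_k=\phi(\mu_k)$, let $k^*$ be a best arm, and let $\Delta_k=\theta_{k^*}-\theta_k$. The smallest positive gap is $\Delta_{\min}$. If arm $k$ is pulled $H_k$ times, the team regret is $\mathrm{Reg}=\sum_kH_k\Delta_k$.

### B. Objective-Wise Verification and Corruption

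Together with its arm, an agent chooses a set $V\subseteq[d]$ of objectives to check. On every transcript, the sizes of these sets must sum to at most $\nu$, where $\nu\ge1$. The model of [1] allows only $V=\emptyset$ and $V=[d]$.

The adversary knows the instance, the past, and the current arms and sets. It chooses a vector $C\in\mathbb R^d$ for each pull, subject to $\sum\|C\|\le\Gamma$ over all pulls. The agent observes $R_i$ for $i\in V$, and the projection of $R_i+C_i$ onto $[0,1]$ for $i\notin V$. Our upper bounds remain valid if the adversary also sees the current rewards.

### C. Communication and Guarantees

Agents broadcast reliably between rounds. Our protocol shares only sums of observations and indices of objectives. Our lower bounds allow arbitrary messages.

A protocol has *guarantee* $(B,A)$ if $\mathbb E[\mathrm{Reg}]\le B+A\Gamma$ for every instance, every $\Gamma\ge0$, and every adversary with budget $\Gamma$. Such a protocol is not told $\Gamma$. Let $B^*(A)$ be the infimum of the achievable values of $B$. Let $\mathrm{Reg}^*(\Gamma)$ be the minimax expected regret when $\Gamma$ is known.

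## III. Main Results

Complete proofs are in the appendices.

### A. The Certification Modulus

To abandon an arm safely, the team needs an upper bound on its value. Suppose that unverified data suggest the mean $x$. About $r^{-2}$ checks, allocated according to $p$, can expose an increase $h$ with $\|h\|_p>r$. The modulus measures how much value the remaining increases can hide.

**Definition 1 (Certification modulus).** For $x\in\mathcal X$, $r>0$ and $\eta,a\ge0$, let
$$\omega(x;r,\eta)\triangleq\min_p\ \max_{\substack{h\succeq0,\ x+h\in\mathcal X\\ \|h\|_p\le r}}\big[\phi(x+h)-\phi(x)-\eta\|h\|\big],\tag{1}$$
$$W(r,a)\triangleq\sup_{x\in\mathcal X}\ \sup_{0<s\le1}\ s\,\omega(x;r,sa).$$

The term $\eta\|h\|$ discounts increases that are expensive to conceal. The parameter $s$ corresponds to an arm that is pulled $sH/K$ times.

Rescaling $h$ shows that the inner maximum is continuous in $p$, so the minimum is attained. The function $\omega$ is nonnegative and nonincreasing in $\eta$. Since $\phi(x+h)-\phi(x)\le L\|h\|$, we also have
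$$\omega(x;r,\eta)\le(1-\eta/L)_+\,\omega(x;r,0).\tag{2}$$

### B. A Certificate From an Untrusted Estimate

Fix $x\in\mathcal X$, $r>0$, $\eta\ge0$, $\lambda\ge1$ and an integer $m\ge0$. Given $n'$ fresh pulls of one arm, proceed as follows.

1. Draw $i_1,\dots,i_m$ independently from a minimizer $p$ in (1).
2. For each $q\in[m]$, *probe* $q$ checks objective $i_q$ on the first $\min\{n',\lceil\lambda m/q\rceil\}$ pulls. Let $Y_q$ be the average of these checks.
3. With $\sigma=\sqrt{\lambda/(2n')}$ and $\varepsilon_q=\sqrt{q/(2m)}+\sigma$, set
$$D=\max\Big\{0,\ \max_{q}\,(Y_q-x_{i_q}-\varepsilon_q)\Big\},\qquad \mathrm{Cert}=\phi(x)+\omega(x;r,\eta)+L(D+2\sigma).$$

This uses at most $m+\lambda m(1+\ln m)$ checks, and none if $m=0$.

**Lemma 1 (One-sided certificate).** Suppose that $r\ge1$ or $mr^2\ge4\lambda$. Let the arm have mean $\mu\in\mathcal X$, and let $\xi=\|\mu-x\|$. With probability at least $1-(2m+1)e^{-\lambda}$,
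$$\phi(\mu)-\eta\xi\ \le\ \mathrm{Cert}\ \le\ \phi(\mu)+\omega(x;r,\eta)+2L\xi+2L\sigma .$$

The proof is in Appendix A. For $\eta=0$, the certificate is a valid upper bound however wrong $x$ is. A wrong estimate only makes it looser.

### C. A Regret Bound for Every Scalarization

Given $A>2L$, define
$$b=\Big\lceil\frac{6L}{A-2L}\Big\rceil,\qquad \lambda=\ln\big(H^2(2\nu+1)\big),\qquad \Lambda=\lambda+\ln(dK),$$
$$m=\Big\lfloor\frac{\nu}{6bK\lambda^3}\Big\rfloor,\qquad r=7\lambda^2\sqrt{bK/\nu}.$$
Let $\tau_0=0$, $\tau_1=b$, and $\tau_{\ell+1}=\tau_\ell+\lfloor\tau_\ell/b\rfloor$ for $\ell\ge1$. Put $n_\ell=N\tau_\ell$.

*Protocol.* Each arm has an index $U_k$, initially $+\infty$. Until the horizon ends, select an arm $k$ with the largest index. If this is its $\ell$th selection, all agents play it for a *block* of $\tau_\ell-\tau_{\ell-1}$ rounds. If $\ell\ge2$, do the following with $n=n_{\ell-1}$.

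1. Let $x$ be the average of the $n$ vectors observed from arm $k$ so far, projected onto $\mathcal X$.
2. Run the procedure of Section III-B on this block, with $\eta=\min\{L,An/H\}$. One agent draws and broadcasts the probed objectives.
3. At the end of the block, set $U_k=\mathrm{Cert}+L\sqrt{\Lambda/(2n)}$.

**Theorem 1 (Upper bound).** The protocol makes at most $\nu$ checks. For every $\Gamma\ge0$, it satisfies
$$\mathbb E[\mathrm{Reg}]\le5H\,W\!\Big(7\lambda^2\sqrt{\tfrac{bK}{\nu}},\tfrac AK\Big)+9L\sqrt{b\Lambda KH}+2bLKN+A\Gamma .$$
If $\sup_x\omega(x;r,0)\le\Delta_{\min}/2$, it also satisfies
$$\mathbb E[\mathrm{Reg}]\le324\,bL^2\Lambda\sum_{k:\Delta_k>0}\Delta_k^{-1}+2bLKN+4A\Gamma .$$

The proof is in Appendix B.

*Proof sketch.* Corruption $\Gamma_k$ on a suboptimal arm with $n$ pulls raises its index by at most $2L\Gamma_k/n$. This causes regret of about $2L\Gamma_k$. Corruption of the best arm lowers its index by at most $A\Gamma_{k^*}/H$, which causes regret at most $A\Gamma_{k^*}$. The two effects use disjoint parts of the budget.

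### D. A Matching Lower Bound

**Theorem 2 (Lower bound).** For every $\phi$ and every $A\ge0$,
$$B^*(A)\ \ge\ \frac{H}{128}\,W\!\Big(\frac1{300}\sqrt{\tfrac K\nu},\tfrac AK\Big).$$

The proof is in Appendix C.

*Proof sketch.* On a clean instance, some suboptimal arm receives few pulls and few checks. Its expected checks define a vector $p$. We raise its mean by the corresponding maximizer $h$ in (1), and let the adversary subtract $h$ from the unchecked objectives.

For $A\ge3L$, the terms involving $\nu$ in the two theorems agree up to a universal constant in the regret and a factor $O(\lambda^4)$ in $\nu$. The factor $\lambda$ does not depend on $d$ or $\phi$.

The term $\sqrt{KH}$ is also needed whenever $\phi(t\mathbf 1)-t$ is constant for $t\in[1/4,3/4]$, as it is for the three scalarizations in [1]. To see this, let all coordinates of a reward be equal. The Bernoulli instances of [15, Theorem 5.1] have means in $[1/2,3/4]$. For $H\ge K$, they show that every protocol has, on some uncorrupted instance,
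$$\mathbb E[\mathrm{Reg}]\ge\sqrt{KH}/20.\tag{3}$$

### E. Dimension-Free Verification

Recall that $\phi$ is quasi-concave if its superlevel sets are convex. Linear, Chebyshev and soft-minimum scalarizations are examples.

**Lemma 2.** If $\phi$ is quasi-concave, then $\omega(x;r,0)\le Lr$ for all $x$ and $r$.

The proof is in Appendix D. Substituting this into Theorem 1 with $A=3L$ gives the following.

**Corollary 1.** For every quasi-concave $\phi$, the protocol with $A=3L$ satisfies
$$\mathbb E[\mathrm{Reg}]\le O\Big(L\sqrt{\Lambda KH}+L\lambda^2H\sqrt{K/\nu}+LKN\Big)+3L\Gamma .$$
If $\nu\ge1176\,\lambda^4KL^2/\Delta_{\min}^2$, its expected regret is $O\big(L^2\Lambda\sum_{k:\Delta_k>0}\Delta_k^{-1}+LKN+L\Gamma\big)$.

Thus $\nu=H$ scalar checks give the uncorrupted rate, up to logarithms and the start-up cost $LKN$, plus $3L\Gamma$. The dimension enters only through the term $\ln d$ in $\Lambda$.

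### F. A Sharp Threshold in the Corruption Coefficient

In this subsection $\phi(x)=\min_ix_i$ is the Chebyshev scalarization, so $L=1$. For $j\in[d]$, write
$$G_j\triangleq H\min\big\{1,\sqrt{jK/\nu}\big\}.$$

**Theorem 3 (The coefficient 2 is necessary).** If $0<\gamma<1$ and $0<\Gamma\le10^{-6}\gamma^4G_d$, then
$$\mathrm{Reg}^*(\Gamma)\ge2(1-\gamma)\Gamma .$$

The proof is in Appendix E.

*Proof sketch.* Each of the arms $2,\dots,K$ may have one objective that is $2\delta$ below its others. The adversary hides this defect at cost $\delta$ per pull, by moving all objectives to the midpoint. An arm without a defect would be slightly better than arm 1, so the team must keep trying these arms. When all of them are defective, each such pull loses almost $2\delta$.

**Corollary 2 (Phase transition).** Let $T\ge KN$.

1. With constants depending only on a lower bound for $|A-2|$,
$$B^*(A)=\begin{cases}\widetilde\Theta\big(\sqrt{KH}+G_d\big),&0\le A<2,\\ \widetilde\Theta\big(\sqrt{KH}+\min\{1,K/A\}\,G_1\big),&A>2.\end{cases}$$
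2. For every $\Gamma\ge0$,
$$\mathrm{Reg}^*(\Gamma)=\widetilde\Theta\big(\sqrt{KH}+\min\{K\Gamma,\ \Gamma+G_1,\ G_d\}\big).$$
3. Along any sequence of parameters with $\sqrt{\Lambda KH}+\lambda^2G_1=o(\Gamma)$ and $\Gamma=o(G_d)$,
$$\mathrm{Reg}^*(\Gamma)=(2+o(1))\,\Gamma .$$

The proof is in Appendix F. The range in part 3 is nonempty whenever $Kd\le\nu\le H$ and $d/\lambda^4\to\infty$. Up to logarithms, it runs from $\nu=K(H/\Gamma)^2$ to $\nu=Kd(H/\Gamma)^2$. Within this range, additional checks do not improve even the leading constant of the regret.

## IV. Examples

The next proposition evaluates the modulus beyond the quasi-concave case. All three families have $L=1$.

**Proposition 1.** Let $a>0$.

1. If $\phi(x)$ is the $j$th smallest coordinate of $x$, then
$$W(r,a)=\Theta\big(\min\{1,1/a\}\min\{1,r\sqrt j\}\big).$$
2. Let $\phi(x)=\beta^{-1}\ln\sum_ie^{\beta x_i}$ with $\beta>0$, and let $r\le1/2$. If $\beta\le\ln(1/r)$, then $W(r,a)\le2r$. If $\beta\ge16\ln(1/r)$ and $d\ge r^{-2}$, then $W(r,a)\ge\min\{1,1/a\}/16$.
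3. Let $\phi(x)=\big(d^{-1}\sum_i(x_i-1/4)_+^q\big)^{1/q}$ with $q\ge2$, and let $r\le1/2$ and $d\ge r^{-2}$. With constants depending on $q$ and $a$,
$$W(r,a)=\Theta\big(r^{\min\{1,4/q\}}\big),\qquad W(r,0)=\Theta\big(r^{2/q}\big).$$

The proof is in Appendix G.

By part 1, the $j$th smallest objective has $B^*(3)=\widetilde\Theta(\sqrt{KH}+G_j)$ when $T\ge KN$. Hence the median needs about $d$ times as many checks as the minimum.

Part 2 covers the log-sum-exp scalarization of [1]. For large $d$, its modulus changes from $O(r)$ to a constant when $\beta$ is of order $\ln(1/r)$. A constant modulus makes $B^*(A)$ linear in $H$.

Part 3 shows that the term $\eta\|h\|$ in (1) can change the polynomial rate, so the characterization needs it.

## V. Conclusion

Corrupted feedback can safely direct the team to the objectives it should check, and the certification modulus measures how many checks are then needed. For quasi-concave scalarizations this number does not grow with $d$. The price is a corruption coefficient just above $2L$, and the Chebyshev scalarization shows that this constant cannot be lowered.

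We have not settled the boundary case $A=2L$ or the polylogarithmic gap in $\nu$. We also make no claim that (1) can be solved efficiently for general $\phi$. For the Chebyshev scalarization, the protocol simply checks the objective that currently looks worst.

## Appendix A: Proof of Lemma 1

**Step 1: Accuracy of the probes.** Condition on $i_1,\dots,i_m$. The length $t_q$ of probe $q$ satisfies $\sqrt{\lambda/(2t_q)}\le\varepsilon_q$. By Hoeffding's inequality and a union bound, with probability at least $1-2me^{-\lambda}$,
$$|Y_q-\mu_{i_q}|\le\varepsilon_q\quad\text{for all }q.\tag{4}$$
On this event $D\le\xi$. Together with $\phi(x)\le\phi(\mu)+L\xi$, this proves the upper bound.

**Step 2: Removing a common offset.** Let $z\ge0$ be the smallest number for which $h=(\mu-x-z\mathbf 1)_+$ satisfies $\|h\|_p\le r$. Then $x+h\in\mathcal X$, $\|h\|\le\xi$, and $\mu\preceq x+h+z\mathbf 1$. Monotonicity, the Lipschitz property and the choice of $p$ give
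$$\phi(\mu)\le\phi(x+h)+Lz\le\phi(x)+\omega(x;r,\eta)+\eta\xi+Lz.$$
It remains to show that $z\le D+2\sigma$. This is immediate if $z=0$.

**Step 3: Detecting the offset.** Suppose that $z>0$. By continuity, $\|h\|_p=r$. Since $\|h\|<1$, we have $r<1$, and so $mr^2\ge4\lambda$.

Call probe $q$ a *hit* if $q\le mh_{i_q}^2/2$. These events are independent, and their probabilities sum to
$$\sum_ip_i\lfloor mh_i^2/2\rfloor\ge mr^2/2-1\ge\lambda .$$
Hence some probe $q$ is a hit with probability at least $1-e^{-\lambda}$. For this probe, $h_{i_q}\ge2\sqrt{q/(2m)}>0$, so $\mu_{i_q}-x_{i_q}=z+h_{i_q}$. By (4),
$$D\ge z+h_{i_q}-2\varepsilon_q\ge z-2\sigma.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

**Step 1: The verification budget.** For $\ell\ge1$ we have $\tau_\ell\ge b$, and therefore
$$\big(1+\tfrac1{2b}\big)n_\ell\le n_{\ell+1}\le\big(1+\tfrac1b\big)n_\ell.\tag{5}$$
Since $\ln(1+\frac1{2b})\ge\frac1{3b}$, each arm starts at most $1+3b\ln T\le3b\lambda$ blocks with $\ell\ge2$. If $m\ge1$, then $1+\ln m\le\lambda$, so each block uses at most $2\lambda^2m$ checks. The total is at most $6bK\lambda^3m\le\nu$.

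If $r<1$, then $\nu>49bK\lambda^4$. It follows that $m\ge\nu/(12bK\lambda^3)$ and $mr^2\ge4\lambda$. Thus Lemma 1 always applies.

**Step 2: The good event.** By Hoeffding's inequality, with probability at least $1-1/H$, the average of the first $n$ clean rewards of each arm is within $\sqrt{\Lambda/(2n)}$ of its mean in $\|\cdot\|$, for all $n\le H$.

The clean rewards in a block are independent of the history before it. We may therefore apply Lemma 1 conditionally to each of the at most $T$ completed blocks. All its conclusions hold with probability at least $1-T(2m+1)e^{-\lambda}\ge1-1/H$.

Failure of either event contributes at most $2L$ to the expected regret. From now on, assume that both hold.

**Step 3: Bounds on the indices.** Let $\Gamma_k$ be the total corruption spent on arm $k$. Consider the index computed in its block $\ell\ge2$. Put $n=n_{\ell-1}$ and $\zeta=\sqrt{\Lambda/(2n)}$.

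Coordinate-wise projections are nonexpansive, so $\|x-\mu_k\|\le\zeta+\Gamma_k/n$. By (5), $\sigma\le\sqrt{2b}\,\zeta$. Lemma 1 and the choice $\eta=\min\{L,An/H\}$ now give
$$\theta_k-\frac{A\Gamma_k}{H}\ \le\ U_k\ \le\ \theta_k+\omega(x;r,\eta)+6\sqrt b\,L\zeta+\frac{2L\Gamma_k}{n}.\tag{6}$$
The left inequality also holds while $U_k=+\infty$.

**Step 4: The regret of one arm.** A suboptimal arm that starts at most two blocks contributes at most $2bNL$. These arms and the failure events together contribute at most $2bLKN$.

For any other suboptimal arm $k$, let $\ell+1$ be the last block it starts. Let $n=n_{\ell-1}$, $x$ and $\eta$ be the quantities used in its block $\ell$. By (5) and the choice of $b$,
$$H_k\le(1+1/b)^2n\le(1+3/b)\,n\le\min\{4,\ A/(2L)\}\,n.$$
When block $\ell+1$ was selected, we had $U_k\ge U_{k^*}$. Applying (6) to both arms and multiplying by $H_k$ gives
$$H_k\Delta_k\le H_k\,\omega(x;r,\eta)+9L\sqrt{b\Lambda H_k}+A\Gamma_k+A\Gamma_{k^*}\frac{H_k}{H}.\tag{7}$$

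**Step 5: Summation.** Over the suboptimal arms, the last two terms of (7) sum to at most $A\Gamma$. By Cauchy–Schwarz, the second terms sum to at most $9L\sqrt{b\Lambda KH}$.

For the first term, put $s=\min\{1,Kn/H\}$. If $\eta=L$, the term vanishes by (2). Otherwise $\eta\ge sA/K$, and
$$H_k\,\omega(x;r,\eta)\le\frac{H_k}{s}\,W(r,A/K)\le\Big(H_k+\frac{4H}{K}\Big)W(r,A/K).$$
These terms sum to at most $5H\,W(r,A/K)$, which proves the first bound.

Under the gap assumption, the first term of (7) is at most $H_k\Delta_k/2$. The second is at most $H_k\Delta_k/4+81bL^2\Lambda/\Delta_k$. Rearranging and summing proves the second bound. $\blacksquare$

## Appendix C: Proof of Theorem 2

**Step 0: The noise and a change of measure.** In this appendix and in Appendix E, rewards have the form $R=\mu_k+Z$. The coordinates of $Z$ are independent, with density $f(z)=4\cos^2(2\pi z)$ on $[-1/4,1/4]$. All shifted means stay in $\mathcal X$, so no observation is clipped.

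The function $\sqrt f$, extended by zero, is absolutely continuous, and $\int((\sqrt f)')^2=4\pi^2$. The Hellinger affinity of two shifts therefore satisfies
$$\int\sqrt{f(z-y)f(z-y')}\,dz\ \ge\ 1-2\pi^2(y-y')^2\ \ge\ 1-20(y-y')^2.\tag{8}$$

**Lemma 3.** Let $P$ and $Q$ be two transcript laws of one protocol. Suppose that, given the past and the current choices, the observed coordinates are independent shifts of $f$ under each law. Let $S$ be the sum, over all observed coordinates, of the squared difference between the two shifts. Then, for every $\varepsilon\in(0,1)$,
$$\mathrm{TV}(P,Q)\le\varepsilon/2+160\,\varepsilon^{-2}\,\mathbb E_P[S].$$

*Proof.* Put $S_0=\varepsilon^2/160$. Stop the transcript just before the first round of observations that would take the running sum above $S_0$.

Consider a prefix with running sum $S'$. The affinity of the two stopped continuations is at least $1-20(S_0-S')$. This follows by backward induction on the rounds: the protocol's choices have the same conditional law under $P$ and $Q$, the observations obey (8), and $(1-y)(1-y')\ge1-y-y'$ for $y,y'\ge0$.

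The stopped laws thus have affinity $\rho\ge1-20S_0$. Their total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt{40S_0}=\varepsilon/2$. For any event $E$, the stopped transcript determines $E\cap\{S\le S_0\}$. Hence
$$P(E)\le Q(E)+\varepsilon/2+P(S>S_0),$$
and Markov's inequality finishes the proof. $\square$

**Step 1: A clean instance.** Put $r=\sqrt{K/\nu}/300$. Fix $x\in\mathcal X$, $\eta\ge0$ and $0<u\le H/2$, and suppose that $w=\omega(x;r,\eta)>0$. By continuity, some $x'\in\mathcal X$ has $\phi(x')=\phi(x)+w/2$. Let $P$ be the transcript law when arm 1 has mean $x'$, all other arms have mean $x$, and nothing is corrupted.

Suppose that the expected regret under $P$ is less than $wKu/32$. Then $\sum_{k\ge2}\mathbb E_P[H_k]<Ku/16$. Let $v_{k,i}$ be the expected number of checks of objective $i$ on arm $k$ under $P$. Fewer than half of the entries of a nonnegative list exceed twice its average. Therefore some $k\ge2$ satisfies both
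$$\mathbb E_P[H_k]\le u/4\qquad\text{and}\qquad\sum_iv_{k,i}\le4\nu/K.$$
In particular, the event $E=\{H_k\le u\}$ has $P(E)\ge3/4$.

**Step 2: A concealed improvement.** Let $p$ be proportional to $(v_{k,i})_i$, or arbitrary if these numbers all vanish. By (1), there is $h\succeq0$ with
$$x+h\in\mathcal X,\qquad\|h\|_p\le r,\qquad\phi(x+h)\ge\phi(x)+w+\eta\|h\|.\tag{9}$$
Change the mean of arm $k$ to $x+h$. Let the adversary use $C=-h$ on the first $\lfloor u\rfloor$ pulls of that arm, which costs at most $u\|h\|$.

The probability of $E$ is then the same as under the law $Q$ in which the adversary never stops. The laws $P$ and $Q$ differ only in the checked coordinates of arm $k$, and
$$\mathbb E_P[S]=\sum_iv_{k,i}h_i^2\le\frac{4\nu r^2}{K}=\frac4{300^2}.$$
Lemma 3 with $\varepsilon=1/4$ gives $\mathrm{TV}(P,Q)\le1/4$, so $Q(E)\ge1/2$.

In the new instance, every arm other than $k$ has gap at least $w/2+\eta\|h\|$. On $E$, these arms receive at least $H/2$ pulls. Thus every protocol satisfies one of the following:
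$$\begin{aligned}&\mathbb E[\mathrm{Reg}]\ge wKu/32&&\text{on an uncorrupted instance, or}\\&\mathbb E[\mathrm{Reg}]\ge wH/8+\eta\|h\|H/4&&\text{against an adversary with budget }u\|h\|.\end{aligned}\tag{10}$$

**Step 3: Choice of parameters.** For $s\in(0,1]$, take $\eta=sA/K$ and $u=sH/(4K)$, so that $Au\|h\|=\eta\|h\|H/4$. For a protocol with guarantee $(B,A)$, the two cases of (10) give $B\ge swH/128$ and $B\ge wH/8$, respectively. Taking the supremum over $x$ and $s$ proves the theorem. $\blacksquare$

## Appendix D: Proof of Lemma 2

Fix $g>Lr$, and consider the convex set $F=\{y\in\mathcal X:\phi(y)\ge\phi(x)+g\}$. If $F$ is empty, then $\omega(x;r,0)\le g$.

Otherwise, let $O=\{y\in\mathbb R^d:y_i<x_i+g/L\text{ for all }i\}$. Every $y\in O\cap\mathcal X$ satisfies
$$\phi(y)\le\phi(x)+L\|(y-x)_+\|<\phi(x)+g.$$
So $F$ is disjoint from the open convex set $O$, and some $p\ne0$ satisfies $\inf_{y\in F}p^\top y\ge\sup_{y\in O}p^\top y$. The supremum is finite, which forces $p\succeq0$. Normalize $p$ to be a probability vector.

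Whenever $x+h\in F$, we now have $\|h\|_p\ge p^\top h\ge g/L>r$. Hence $\omega(x;r,0)\le g$ in this case too. Letting $g$ decrease to $Lr$ completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem 3

**Step 1: Instances and adversary.** Put $u=\gamma^2H/32$ and $\delta=\Gamma/u$. The assumption on $\Gamma$ gives
$$\delta\le32\cdot10^{-6}\,\gamma^2\min\{1,\sqrt{Kd/\nu}\}.\tag{11}$$
Let $\mathbf e_i$ denote the $i$th unit vector. For $I=(i_2,\dots,i_K)\in[d]^{K-1}$, instance $I$ has means
$$\mu_1=\big(\tfrac12+(1-\gamma)\delta\big)\mathbf 1,\qquad\mu_k=\big(\tfrac12+\delta\big)\mathbf 1-2\delta\,\mathbf e_{i_k}\quad(k\ge2).$$
Here every arm $k\ge2$ has gap $(2-\gamma)\delta$.

For $k\ge2$, instance $(I,k)$ is the same except that $\mu_k=(\frac12+\delta)\mathbf 1$. In that instance, every arm other than $k$ has gap at least $\gamma\delta$.

In all instances, the adversary acts on the first $\lfloor u\rfloor$ pulls that are not of arm 1. On such a pull of arm $k$ it uses $C=\frac12\mathbf 1-\mu_k$. Each pull costs $\delta$, so the total is at most $\Gamma$.

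Let $P_I$ and $Q_{I,k}$ be the transcript laws on the two kinds of instances when this adversary never stops. Let $E=\{\sum_{k\ge2}H_k\le u\}$. The probability of $E$ is the same whether or not the adversary stops.

**Step 2: Consequences of low regret.** Suppose that a protocol has expected regret at most $2(1-\gamma)\Gamma=2(1-\gamma)\delta u$ on all these instances.

On instance $I$, the regret outside $E$ is at least $(2-\gamma)\delta u$. On instance $(I,k)$, the regret on $E$ is at least $\gamma\delta H/2$. Therefore
$$P_I(E)\ge1-\frac{2(1-\gamma)}{2-\gamma}\ge\frac\gamma2,\qquad Q_{I,k}(E)\le\frac{4u}{\gamma H}=\frac\gamma8.\tag{12}$$

**Step 3: An arm with few checks.** Draw $I$ uniformly, and let $v_k$ be the number of checks made on arm $k$. Some $k\ge2$ has $\mathbb E_I\mathbb E_{P_I}[v_k]\le2\nu/K$. Put $\bar v=16\nu/(\gamma K)$ and $E'=E\cap\{v_k\le\bar v\}$. By (12) and Markov's inequality,
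$$\mathbb E_I\,P_I(E')\ge3\gamma/8.$$

**Step 4: The defect is rarely detected.** Halt the protocol just before the first round of observations that would make $v_k>\bar v$. The halted transcript determines $E'$.

The laws $P_I$ and $Q_{I,k}$ differ only in checks of objective $i_k$ on arm $k$, where the shifts differ by $2\delta$. Moreover, $Q_{I,k}$ does not depend on $i_k$. Averaging over $i_k$ and using (11), the halted protocol satisfies
$$\mathbb E_I\mathbb E_{Q_{I,k}}[S]\le\frac{4\delta^2\bar v}{d}=\frac{64\,\delta^2\nu}{\gamma Kd}\le10^{-7}\gamma^3 .$$
Apply Lemma 3 with $Q_{I,k}$ as the first law and $\varepsilon=\gamma/8$. Averaged over $I$, the total variation distance of the halted laws is at most $\gamma/16+0.002\gamma<\gamma/8$. Hence $\mathbb E_I\,Q_{I,k}(E')\ge\gamma/4$, which contradicts (12). $\blacksquare$

## Appendix F: Proof of Corollary 2

The assumption $T\ge KN$ gives $KN\le\sqrt{KH}$. The lower bound of order $\sqrt{KH}$ is (3).

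**Step 1: Two elementary protocols.** Use the blocks of Section III-C with $b=1$, and update the index after every block. For an arm with $n$ pulls, let the index be $\phi(\widehat\mu)+\kappa(n)$, where $\widehat\mu$ is an estimate of its mean with error at most $\kappa(n)$. An arm that starts more than one block then satisfies $\Delta_k\le2\kappa(n)$ for some $n\ge H_k/2$. On the first event of Appendix B, Step 2, the following two choices are valid.

- Make no checks, average all observations, and take $\kappa(n)=\sqrt{\Lambda/(2n)}+\Gamma/n$. For known $\Gamma$, the expected regret is $O(\sqrt{\Lambda KH}+K\Gamma)$.
- Check all objectives on the first $\bar n=\lfloor\nu/(Kd)\rfloor$ pulls of each arm, average only these pulls, and take $\kappa(n)=\sqrt{\Lambda/(2\min\{n,\bar n\})}$. For every $\Gamma$, the expected regret is $O(\sqrt{\Lambda KH}+\sqrt\Lambda\,G_d)$. If $\bar n=0$, this bound holds for any protocol, because $G_d=H$.

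**Step 2: Part 1.** For $A>2$, combine Theorems 1 and 2 with part 1 of Proposition 1 for $j=1$.

For $A<2$, the second protocol in Step 1 gives the upper bound. For the lower bound, apply Theorem 3 with $\gamma=(2-A)/4$ and $\Gamma=10^{-6}\gamma^4G_d$. This gives
$$B^*(A)\ge\big(2(1-\gamma)-A\big)\Gamma=2\cdot10^{-6}\gamma^5G_d.$$

**Step 3: Part 2.** The upper bound follows from Step 1 and from Theorem 1 with $A=3$.

For the lower bound, assume $\Gamma>0$. Apply Steps 1 and 2 of Appendix C with $x=\frac14\mathbf 1$ and $\eta=0$. Then $w=\min\{1/2,r\}$, and $h=w\mathbf 1$ satisfies (9) for every $p$. With $u=\min\{H/(4K),\Gamma/w\}$, the alternative (10) yields
$$\mathrm{Reg}^*(\Gamma)\ge\min\{wH/128,\ K\Gamma/32\}=\Omega(\min\{G_1,K\Gamma\}).$$
Since $\mathrm{Reg}^*$ is nondecreasing, Theorem 3 with $\gamma=1/2$ also gives $\mathrm{Reg}^*(\Gamma)=\Omega(\min\{\Gamma,G_d\})$. Finally,
$$\min\{K\Gamma,\ \Gamma+G_1,\ G_d\}\le\min\{G_1,K\Gamma\}+\min\{\Gamma,G_d\}.$$

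**Step 4: Part 3.** Fix $\gamma\in(0,1)$. Theorem 1 with $A=2+\gamma$ and part 1 of Proposition 1 give $\mathrm{Reg}^*(\Gamma)\le(2+\gamma+o(1))\Gamma$. Theorem 3 eventually gives $\mathrm{Reg}^*(\Gamma)\ge2(1-\gamma)\Gamma$. Since $\gamma$ is arbitrary, the claim follows. $\blacksquare$

## Appendix G: Proof of Proposition 1

**Step 1: Order statistics.** Put $w=\min\{1/2,r\sqrt j\}$. Let $p$ be uniform on $j$ smallest coordinates of $x$. A feasible $h$ raises each of these by at most $w$, so $\omega(x;r,0)\le w$.

Conversely, let $x$ have $j$ coordinates equal to $1/4$ and the rest equal to $3/4$. For any $p$, one of those $j$ coordinates has $p_i\le1/j$. The vector $h=w\mathbf e_i$ is feasible and raises $\phi$ by $w$.

Together with (2), these facts give $\sup_x\omega(x;r,\eta)=(1-\eta)_+w$. Part 1 follows, because
$$\tfrac14\min\{1,1/a\}\le\sup_{0<s\le1}s(1-sa)_+\le\min\{1,1/a\}.$$

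**Step 2: A sparse increase.** Suppose that $r\le1/2$ and $d\ge r^{-2}$. Given $p$, let $J$ consist of the $\lfloor4r^2d\rfloor$ coordinates of smallest mass. Then $p(J)\le4r^2$ and $|J|/d\ge r^2$. Let $h^J$ equal $1/2$ on $J$ and $0$ elsewhere. This vector is feasible at $x=\frac14\mathbf 1$.

**Step 3: Log-sum-exp.** Take $p_i\propto e^{\beta x_i}$. For $0\le y\le1/2$, we have $e^{\beta y}\le1+\beta y+\beta^2y^2e^{\beta/2}/2$. Every feasible $h$ therefore satisfies
$$\phi(x+h)-\phi(x)=\frac1\beta\ln\sum_ip_ie^{\beta h_i}\le r+\frac\beta2e^{\beta/2}r^2\le r+e^\beta r^2.$$
This is at most $2r$ when $\beta\le\ln(1/r)$.

When $\beta\ge16\ln(1/r)$, the vector $h^J$ raises $\phi$ by at least $1/2+\beta^{-1}\ln r^2\ge3/8$. Hence $\omega(\frac14\mathbf 1;r,\eta)\ge1/8$ for $\eta\le1/2$. Taking $s=\min\{1,1/(2a)\}$ proves part 2.

**Step 4: Power means.** Take $p$ uniform. By the triangle inequality, a feasible $h$ raises $\phi$ by at most $r^{2/q}\|h\|^{1-2/q}\le r^{2/q}$. For $\eta>0$, the first bound exceeds $\eta\|h\|$ only if $\|h\|<r\eta^{-q/2}$. Thus
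$$s\,\omega(x;r,sa)\le\min\big\{s\,r^{2/q},\ a^{1-q/2}\,r\,s^{2-q/2}\big\}.$$
For $q\le4$, the second expression is $O(r)$. For $q>4$, use the first expression when $s\le r^{2/q}$ and the second otherwise, to obtain $O(r^{4/q})$.

For the lower bound, take $x=\frac14\mathbf 1$. The vectors $r\mathbf 1$ and $h^J$ give
$$\omega(x;r,\eta)\ge\max\big\{(1-\eta)r,\ (r^{2/q}-\eta)/2\big\}.$$
The choices $s=\min\{1,1/(2a)\}$ and $s=\min\{1,r^{2/q}/(2a)\}$ give $W(r,a)=\Omega(r)$ and $W(r,a)=\Omega(r^{4/q})$, respectively. At $\eta=0$, the same bounds give $r^{2/q}/2\le W(r,0)\le r^{2/q}$. $\blacksquare$
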